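# How Not to Overpay for Context: Θ(√(KT)) Regret for Packaging with Decreasing Differences and I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shipper must choose one of $K$ ordered packaging options for each of $T$ shipments and sees only the penalty of the chosen option. We study the model of Gong and Johnson: scalar contexts arrive i.i.d., penalties are bounded, and expected penalties have decreasing differences. We prove that the minimax expected regret is $\Theta(\sqrt{KT})$ for $T\ge K\ge2$, with no logarithmic factor and no smoothness assumption. Contexts therefore cost only an absolute constant factor, although our constant is very large. The algorithm runs in polynomial time and does not know the context distribution. We also show that this rate becomes unattainable if decreasing differences is weakened to single crossing, or if contexts arrive in an adversarial order.

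## 1. Introduction

Too little insulation spoils a perishable shipment, and too much wastes material. The right amount depends on conditions such as weather and transit time. Gong and Johnson (henceforth GJ) model this decision as a contextual bandit in which extra protection is worth more under harsher conditions. Their Theorem 1 gives $\widetilde O(\sqrt T)$ regret with a factor polynomial in $K$, together with an $\Omega(\sqrt T)$ lower bound. Their Appendix F obtains $\widetilde O(K\sqrt T)$ from EXP4 under Hölder continuity. (Our account of their model and results follows their appendices.)

If all shipments were identical, the minimax regret would be of order $\sqrt{KT}$. We ask how much more it costs to learn the best action for every context.

### 1.1. Contributions

**The minimax rate.** With i.i.d. scalar contexts, bounded penalties and decreasing differences, the regret is still of order $\sqrt{KT}$ (Theorem 1). This removes both the excess powers of $K$ and all logarithms from the earlier bounds.

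**The role of decreasing differences.** Single crossing is the standard ordinal weakening of decreasing differences, and it still makes the optimal action monotone. Under single crossing we prove a lower bound of $\sqrt{KT}(\log K)^{1/4-o(1)}$ for $T\ge K\log K$ (Theorem 2). Hence no argument that uses only single crossing, or only monotonicity of the optimal policy, can prove Theorem 1.

**The role of random arrivals.** If contexts from a set of at most $K2^n$ points arrive in an adversarial order, regret is $\Omega(\sqrt{nKT})$ for $T\ge nK^3$, even under decreasing differences (Theorem 3).

### 1.2. Related Literature

General contextual bandit methods have regret of order $\sqrt{KT\log|\Pi|}$, up to logarithms, for a policy class $\Pi$ (Auer et al. 2002, Agarwal et al. 2014). See Banihashem and Hajiaghayi (2026) for recent work on oracle efficiency. For monotone policies $\log|\Pi|$ is at least of order $K$, so these bounds are no better than $K\sqrt T$.

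Balseiro et al. (2018) and Han et al. (2020) obtain better dependence on $K$ when each round also reveals outcomes at other contexts. The latter also exploit a monotone optimal action and separate random from adversarial arrivals. We use bandit feedback only. Chatterjee and Sen (2021) assume that each arm's mean, rather than each difference of means, is monotone, and find a $T^{2/3}$ rate up to logarithms.

Several of our ingredients are borrowed.

- Monotonicity of minimizers is due to Topkis (1978). Using one context's minimizer to restrict its neighbors is the basis of Monge matrix searching (Aggarwal et al. 1987). GJ also eliminate actions over context intervals in epochs.
- Cutting at a random offset is the shifting technique of Hochbaum and Maass (1985).
- Confidence levels that depend on the distance to the final accuracy appear in MOSS (Audibert and Bubeck 2009).
- The prior in Theorem 2 is a random monotone function in the style of Dubins and Freedman (1967).
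- Theorem 3 combines the binary search in GJ's Theorem 6 with repeated noisy queries, as in Ben-David et al. (2009).

## 2. Model

In round $t$ the learner sees a context $x_t\in\mathbb R$, chooses $a_t\in[K]=\{1,\dots,K\}$, and observes a penalty $L_t\in[0,1]$. Given the past, the law of $L_t$ depends only on $(x_t,a_t)$ and has unknown mean $\ell(x_t,a_t)$. Larger contexts are harder shipments, and larger actions are stronger packages. We measure

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\ell(x_t,a_t)-\min_{a\in[K]}\ell(x_t,a)\Big).$$

**Assumption 1 (Random arrivals).** The contexts are i.i.d. from an unknown distribution $\mu$.

**Assumption 2 (Decreasing differences).** For all $x\le y$ and $a\le b$,

$$\ell(y,b)-\ell(y,a)\le \ell(x,b)-\ell(x,a).\tag{1}$$

Our algorithm uses contexts only through comparisons, and it breaks ties with independent uniform labels. After a randomized quantile transform, which preserves (1), we may therefore assume in its analysis that $\mu$ has no atoms.

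For sets of contexts, $P<P'$ means that every point of $P$ is below every point of $P'$. We write $\ell(P,a)=\mathbb E[\ell(x,a)\mid x\in P]$. By averaging, (1) remains true when either context is replaced by a set on the same side of the other. Logarithms are natural unless a base is shown.

## 3. Main Results

**Theorem 1.** *There are an absolute constant $c_1$ and a polynomial-time algorithm, which knows neither $\mu$ nor $T$, such that under Assumptions 1 and 2,*

$$\mathbb E[\mathrm{Regret}(T)]\le c_1\sqrt{KT}\qquad\text{for all }T.$$

*Conversely, if $T\ge K\ge2$, every algorithm has expected regret at least $\sqrt{KT}/64$ on some instance satisfying both assumptions.*

The penalties have *single crossing* (Milgrom and Shannon 1994) if, for all $x<y$ and $a<b$, the inequality $\ell(x,b)\le\ell(x,a)$ implies $\ell(y,b)\le\ell(y,a)$, and likewise with strict inequalities. Assumption 2 implies single crossing.

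**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For $K\ge10^8$, $T\ge K\log K$ and every algorithm, some instance with i.i.d. contexts and single crossing has*

$$\mathbb E[\mathrm{Regret}(T)]\ge c_2\sqrt{KT}\,\frac{(\log K)^{1/4}}{(\log\log K)^{3/4}}.$$

**Theorem 3.** *Let $K\ge2$, $n\ge1$ and $T\ge nK^3$. For every algorithm, there are an instance satisfying Assumption 2 on at most $K2^n$ contexts and a fixed context sequence for which $\mathbb E[\mathrm{Regret}(T)]\ge\sqrt{nKT}/32$.*

Theorem 1 also gives rates without logarithms for large menus.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Consider penalties $L_t=G(a_t)+QY_t\in[0,1]$, where the cost $G:[K]\to[0,1]$ is known, $Q>0$ does not depend on the action, and $Y_t$ is a failure indicator whose mean is nonincreasing in the action. For $K,T\ge2$, the minimax expected regret over this class is $\Theta(\min\{\sqrt{KT},T^{2/3}\})$.*

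*(b) If the action set is $[0,1]$ and $\ell$ is 1-Lipschitz in the action, expected regret $O(T^{2/3})$ is attainable.*

Part (b) matches the lower bound in GJ's Theorem 3. It needs neither convexity in the action nor continuity in the context.

Appendices A–C prove the lower bounds and the corollary. The next two sections prove the upper bound in Theorem 1.

## 4. The Algorithm

We use one external result.

**Fact 1** (Zimmert and Seldin 2021, Theorem 1). *On a $k$-armed bandit with i.i.d. penalties in $[0,1]$, Tsallis-INF with importance-weighted estimates has expected regret at most $4\sqrt{kN}+1\le5\sqrt{kN}$ after any number $N\ge1$ of rounds.*

The algorithm maintains *blocks*. A block consists of an interval of actions and an ordered list $C_1<C_2<\cdots$ of context sets, called *cells*. Each epoch splits the cells into *pieces* and runs Tsallis-INF on each piece, with penalties tilted slightly toward stronger or weaker actions.

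The tilts produce a high and a low near-optimal action for each piece. If the low action of a later piece exceeds the high action of an earlier one, we can divide the action interval there. Otherwise one action is nearly optimal on everything between the two pieces, and we can merge those contexts into one cell.

A small set of contexts is *released* in each epoch and handed to a fresh copy of the algorithm. Regret grows as the square root of the number of arrivals, so these copies are cheap.

For $T>K$, let $\varepsilon=\sqrt{K/T}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Epochs are numbered downward from $J$ to $1$, with parameters

$$\tau_j=2^{j-1}\varepsilon,\quad M_j=625j^4,\quad B_j=900M_{j+1},\quad m_j=\lceil100B_j^6/\tau_j^2\rceil,\quad n_j=KB_j^3m_j.$$

Note that $1/2\le\tau_J<1$ and $n_1\ge T$.

**Algorithm 1 (horizon $T$).** If $T\le K$, always play action 1. Otherwise start with one block, whose actions are $[K]$ and whose only cell is the whole context space. For $j=J,\dots,1$, run epoch $j$ for $n_j$ rounds, stopping at time $T$.

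1. If $x_t$ lies in a previously released set, pass the round to that set's own copy of the anytime algorithm defined below, which uses all $K$ actions.
2. Otherwise $x_t$ lies in a cell $C$ of a block with actions $A=\{\alpha,\dots,\beta\}$. Put $k=|A|$. On the first 299 arrivals to $C$ in this epoch, play $\alpha$ and store the context. The stored points divide $C$ into 300 ordered pieces.
3. Each piece serves its subsequent arrivals in consecutive *runs* of $km_j$ arrivals, alternately upward and downward. A run is a fresh copy of Tsallis-INF on $A$, which is given the penalty
$$\tfrac12\big(L_t+\tau_j(\beta-a_t)/k\big)\ \text{ if upward},\qquad \tfrac12\big(L_t+\tau_j(a_t-\alpha)/k\big)\ \text{ if downward}.$$
The *output* of a run is the action played in a uniformly random one of its rounds.
4. A piece is *finished* once it completes $2(j+1)$ runs. Its low and high actions are the smallest and largest outputs of these first $2(j+1)$ runs.
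5. At the end of the epoch, apply Algorithm 2 to every block. Let $S_j$ be the union of all contexts released, and start one copy of the anytime algorithm for $S_j$.

**Algorithm 2 (regrouping a block after epoch $j$).**

1. Release every cell with fewer than 299 arrivals and every unfinished piece. If nothing remains, delete the block. Otherwise list the finished pieces as $P_1<\dots<P_s$, with low and high actions $l_i\le u_i$.
2. Set $i_1=1$. Let $i_{r+1}$ be the smallest $i>i_r$ with $l_i>u_{i_r}$, for as long as one exists. Call the last index found $i_z$, and put $i_{z+1}=s+1$. *Segment* $r$ consists of $P_{i_r},\dots,P_{i_{r+1}-1}$.
3. Draw $o$ uniformly from $\{1,\dots,M_j\}$. For each $r<z$ with $r\equiv o\pmod{M_j}$, *cut* at $r$ by releasing $P_{i_r},\dots,P_{i_{r+1}}$.
4. The cuts divide the remaining pieces into groups, and each nonempty group becomes a new block. Let $p=\lfloor k/B_j^2\rfloor$. The new block starts with the actions $A$. If cut $r$ bounds it on the left, delete the actions below $l_{i_{r+1}}-p$. If cut $r'$ bounds it on the right, delete the actions above $u_{i_{r'}}+p$.
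5. Each segment supplies at most three new cells: its first piece, its last piece, and a *merged cell* formed by the pieces strictly between them. Released or empty sets are omitted.

The **anytime algorithm** runs Algorithm 1 with horizons $1,2,4,\dots$ on consecutive arrivals. Within $N$ arrivals it uses only horizons at most $N$. A released set receives fewer than $T$ arrivals, so the recursion is well defined.

Each round makes at most one Tsallis-INF update. The remaining work consists of sorting and scanning lists built from at most $T$ stored contexts. The running time is therefore polynomial in $K$ and $T$.

## 5. Regret Analysis

For an action interval $A$ and a context set $C$, define

$$\Delta_A(x,a)=\ell(x,a)-\min_{b\in A}\ell(x,b),\qquad H_A(C)=\min_{a\in A}\sup_{x\in C}\Delta_A(x,a).$$

Thus $H_A(C)$ is the worst-case cost of using a single action throughout $C$.

For the analysis, we let every epoch run in full, even beyond time $T$. We also define an epoch's stored points, pieces and runs by continuing its rules forever on auxiliary arrivals. The algorithm uses only what is completed within $n_j$ rounds. In this way every piece has outputs, and we never need to condition on its being finished. Given the history before the epoch and the stored points, the runs on a piece $P$ receive independent samples from $\mu(\cdot\mid P)$. These samples are independent of the arrival times.

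The following lemmas are proved in Appendices D–I. The first two bound the size of the blocks and of the released sets.

**Lemma 1.** *In epoch $j$, each block has at most $3M_{j+1}$ cells and at most $B_j$ pieces. The action intervals are nonempty, and their sizes sum to at most $2K$. In Step 4 of Algorithm 2, the new action interval contains $\{l_i,\dots,u_i\}$ for $i=i_{r+1}$ and for $i=i_{r'}$, whenever the corresponding cut exists.*

**Lemma 2.** $\mathbb E[\mu(S_j)]\le3/M_j$.

The next lemma says that the pieces of a cell share its approximation error. It uses the magnitudes in (1), and not only their signs.

**Lemma 3.** *If $P_1<\dots<P_s$ partition $C$, then $\sum_iH_A(P_i)\le3H_A(C)$.*

Deleting actions and merging pieces both cost little.

**Lemma 4.** *Fix a block with actions $A$ in epoch $j$, and condition on the history before that epoch. There are random variables $\sigma,Z\ge0$ with $\mathbb E[\sigma]\le2^{-j}\varepsilon$ and $\mathbb E[Z]\le\tau_j$ such that:*

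*(a) for each new block with actions $A'$ and each $a\in A$, some $a'\in A'$ satisfies $\ell(x,a')\le\ell(x,a)+\sigma$ at all contexts $x$ of that new block;*

*(b) each merged cell $C'$ satisfies $H_A(C')\le2\tau_j+Z$.*

Let $\Phi_j=\sum_C\mu(C)H_A(C)$, where $C$ ranges over the cells at the start of epoch $j$ and $A$ is the action interval of the block containing $C$.

**Lemma 5.** $\mathbb E[\Phi_j]\le16\tau_j$ *for $1\le j\le J$.*

**Lemma 6.** *The expected sum of $\Delta_A(x_t,a_t)$ over the rounds of epoch $j$ served by blocks is at most $20n_j\tau_j$.*

**Proof of the upper bound in Theorem 1.** Let

$$c_0=1+4040\sum_{j\ge1}B_j^92^{-j}.$$

This is a finite absolute constant, because $B_j$ is a fixed polynomial in $j$. We prove by induction on $T$ that Algorithm 1 has expected regret at most $2c_0\sqrt{KT}$ on every instance. For $T\le K$, the regret is at most $T\le\sqrt{KT}$. For $T>K$, we divide it into three parts.

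*Regret within blocks.* Since $m_j\le101B_j^6/\tau_j^2$ and $K/\varepsilon=\sqrt{KT}$, we have $n_j\tau_j\le202B_j^92^{-j}\sqrt{KT}$. By Lemma 6, the terms $\Delta_A(x_t,a_t)$ contribute at most $(c_0-1)\sqrt{KT}$.

*Regret from deleted actions.* A round served by a block with actions $A$ also incurs $\min_{a\in A}\ell(x_t,a)-\min_{a\in[K]}\ell(x_t,a)$. This is initially zero. By Lemma 4(a), regrouping after epoch $j$ raises it by at most the block's $\sigma$. Its integral over unreleased contexts therefore always has expectation at most $\sum_j2^{-j}\varepsilon\le\varepsilon$. The first $T$ rounds contribute at most $T\varepsilon=\sqrt{KT}$.

*Regret on released sets.* Condition on the history when $S_j$ is released and on the number $N<T$ of its later arrivals up to time $T$. Those contexts are i.i.d. from $\mu(\cdot\mid S_j)$, so the induction hypothesis applies. Regret is nonnegative in every round, so truncating the last call to Algorithm 1 cannot increase it. The expected regret on $S_j$ is thus at most

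$$\sum_{i\ge0:\,2^i\le N}2c_0\sqrt{K2^i}\le7c_0\sqrt{KN}.\tag{2}$$

By Lemma 2, $\mathbb E[N]\le3T/M_j$. Jensen's inequality bounds the total over all released sets by

$$7c_0\sqrt{KT}\sum_{j\ge1}\frac{\sqrt3}{25j^2}\le c_0\sqrt{KT}.$$

The three parts sum to at most $2c_0\sqrt{KT}$, which completes the induction. Applying (2) with $N=T$ gives the bound for the anytime algorithm, with $c_1=7c_0$. □

## 6. Conclusion

With i.i.d. scalar contexts, bounded penalties and decreasing differences, learning a context-dependent packaging policy has the same minimax order as learning one best package. Theorems 2 and 3 show that this fails under single crossing alone and under adversarial arrivals.

Our result concerns the rate. The constant $c_1$ is far too large to give a useful guarantee at practical horizons, and our algorithm updates much more often than GJ's. We do not prove upper bounds matching Theorems 2 and 3.

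## References

Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire R (2014) Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Aggarwal A, Klawe M, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Balseiro S, Golrezaei N, Mahdian M, Mirrokni V, Schneider J (2018) Contextual bandits with cross-learning. arXiv:1809.09582.

Banihashem K, Hajiaghayi M (2026) Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *COLT*.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

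Dubins L, Freedman D (1967) Random distribution functions. *Proc. Fifth Berkeley Symposium*.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript.

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Hochbaum D, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1).

Milgrom P, Shannon C (1994) Monotone comparative statics. *Econometrica* 62(1).

Topkis D (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2).

Zimmert J, Seldin Y (2021) Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Mach. Learn. Res.* 22.

## Appendix A: Proof of Theorem 2

Notation in Appendices A–C is local. We repeatedly use the bound $D_{\rm KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

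**Proof of Theorem 2.** We draw a monotone optimal policy with small random fluctuations at many scales, and show that the learner must spend time on a constant fraction of these scales in succession.

Let $D\ge1$ be the largest integer with $(100D)^{D+3}\le K$. Then $D=\Theta(\log K/\log\log K)$ and $D\le\log K$. Set

$$q=100D,\quad s=\frac1{10\sqrt D},\quad \rho=\frac{3\log q}{Ks},\quad w=\frac{2T}D,\quad h=\lceil100\rho w\rceil,\quad\gamma=\frac1{\sqrt{5000h}}.$$

Since $T\ge K\log K$, we have $\rho w\ge1$. Hence

$$h\le101\rho w=\frac{6060\,T\log q}{K\sqrt D}.\tag{3}$$

*The instances.* Contexts are uniform on the words $(i_0,\dots,i_D)\in\{1,\dots,q-2\}^{D+1}$, ordered lexicographically. For $0\le d\le D$, a *box* of depth $d$ is the set of words with a given prefix of length $d$. Each box $V$ has an independent parameter $\theta_V\sim\mathrm{Unif}[-s,s]$.

Let $g_\theta(v)=v+\theta\min\{v,1-v\}$, which is an increasing bijection of $[0,1]$. For a context $x$ in the boxes $V_0\supset\dots\supset V_D$, define

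$$z_{D+1}=\tfrac12,\qquad z_d=g_{\theta_{V_d}}\Big(\frac{i_d+z_{d+1}}q\Big),\qquad a^*(x)=\lceil Kz_0\rceil.$$

Every $z_d$ lies in $(0,1)$. Comparing two words at their first differing letter shows that $a^*$ is nondecreasing. For now, let the penalty be Bernoulli with mean $\frac12-\gamma\mathbf 1\{a=a^*(x)\}$. We enforce single crossing at the end.

Call round $t$ a *hit* if $a_t=a^*(x_t)$. For a context set $V$, let $T_V$ be the time of the $h$th hit in $V$, or $\infty$ if there are fewer than $h$ by time $T$.

*Hits are rare without information.* Fix a box $V$ of depth $d$. Because $q$ is even, each map $z\mapsto g_\theta((i+z)/q)$ is affine on $[0,1]$. Its slope is $(1\pm\theta)/q$, with the sign determined by $i$. On $V$, therefore, $z_0$ is an affine function of $z_d$ with slope $q^{-d}W_V$. Both coefficients depend only on the parameters of the strict ancestors of $V$, and $W_V$ is a product of $d$ independent factors $1\pm\theta$.

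We have $\mathbb E[W_V]=1$ and $\mathrm{Var}(W_V)\le(1+s^2/3)^D-1\le0.004$. By Chebyshev's inequality, $\mathbb P(W_V<1/2)\le0.016$.

Condition on the parameters $\theta_{-V}$ other than $\theta_V$, and suppose $W_V\ge1/2$. For $x\in V$ with $i_d=i$, the variable $Kz_0$ is uniform on an interval of length at least $Ksq^{-d-1}\min\{i,q-1-i\}$. Consequently,

$$\sum_{x\in V}\mu(x)\max_a\mathbb P(a^*(x)=a\mid\theta_{-V})\le\frac1{Ks}\Big(\frac q{q-2}\Big)^{d+1}\sum_{i=1}^{q-2}\frac1{\min\{i,q-1-i\}}\le\rho.\tag{4}$$

The last step uses $(q/(q-2))^{D+1}\le1.05$ and bounds the sum by $2.2\log q$.

*A box usually lags behind its parent.* Let $V$ have parent $U$, and define

$$F_V=\{T_V\le T,\ T_V<T_U+w\}.$$

Call $V$ *early* if it contains more than $h/2$ of the first $2h$ hits in $U$ (or of all hits in $U$, if there are fewer). At most three children of $U$ are early.

Suppose $F_V$ holds and $V$ is not early. Then $U$ has more than $2h$ hits, and at least $h$ of its first $2h$ lie outside $V$. Since also $T_U\le T_{U\setminus V}$, the following event $G_V$ holds:

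$$T_{U\setminus V}<T_V\le\min\{T,\,T_{U\setminus V}+w\},\quad\text{and at least }h/2\text{ hits in }V\text{ occur during }(T_{U\setminus V},T_V].$$

Let $\mathbb P^V$ be the joint law of the parameters and transcript when all penalties in $V$ are changed to $\mathrm{Ber}(1/2)$. Hits are still defined through $a^*$. The event $G_V$ is determined by the parameters and the transcript up to $\min\{T_V,T\}$. Up to that time, at most $h$ observations have different conditional laws under $\mathbb P$ and $\mathbb P^V$. The chain rule bounds the KL divergence of the stopped laws by $4\gamma^2h$, so Pinsker's inequality gives

$$\mathbb P(G_V)\le\mathbb P^V(G_V)+0.02.$$

The parameter $\theta_V$ affects $a^*$ only on $V$. Under $\mathbb P^V$ it is therefore independent of the pair consisting of the transcript and $\theta_{-V}$. Given $\theta_{-V}$, whether $t$ lies in the window $(T_{U\setminus V},T_{U\setminus V}+w]$ is determined before $x_t$ arrives. When $W_V\ge1/2$, (4) thus bounds the expected number of hits in $V$ during this window by $\rho w$. By Markov's inequality,

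$$\mathbb P^V(G_V)\le0.016+2\rho w/h\le0.036.$$

At each depth $1\le d\le D$, the average of $\mathbb P(F_V)$ over boxes is therefore at most $3/(q-2)+0.056\le1/10$.

*Counting hits.* Choose a uniformly random box $V_D$ of depth $D$, with ancestors $V_0,\dots,V_{D-1}$. The times $T_{V_d}$ are nondecreasing in $d$. If $T_{V_D}\le T$, at most $T/w=D/2$ of their increments are $w$ or more, so at least $D/2$ of the events $F_{V_d}$ occur. Markov's inequality gives $\mathbb P(T_{V_D}\le T)\le1/5$.

There are $n=(q-2)^D\le K/q^3$ boxes of depth $D$. The number of arrivals in each has mean $T/n$ and standard deviation at most $\sqrt{T/n}$. A box with $T_V=\infty$ has fewer than $h$ hits, and any box has at most as many hits as arrivals. Using (3) and $q\ge100$, the expected number of hits is at most

$$nh+T/5+\sqrt{nT}\le(0.028+0.2+0.001)T\le T/4.$$

*Enforcing single crossing.* Add $|a-a^*(x)|/(4KT)$ to every Bernoulli mean. The mean is now a strictly increasing function of $|a-a^*(x)|$. For $a<b$, the sign of $\ell(x,b)-\ell(x,a)$ is the sign of $a+b-2a^*(x)$, which is nonincreasing in $x$. This is single crossing.

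Each mean changes by at most $1/(4T)$, so the transcript law changes by at most $1/4$ in total variation. In expectation, at least $T/2$ rounds are still not hits, and each costs at least $\gamma$. Some parameter value therefore has expected regret at least $\gamma T/2$. By (3), this is $\Omega(\sqrt{KT}\,D^{1/4}/\sqrt{\log q})$. Since $\log q=O(\log\log K)$, the theorem follows. □

## Appendix B: Proof of Theorem 3

**Proof of Theorem 3.** Use the contexts $(g,i)$ with $1\le g<K$ and $1\le i<2^n$, ordered lexicographically. Draw independent thresholds $\vartheta_g$ uniformly from $\{1,\dots,2^n\}$. Put

$$a^*(g,i)=g+\mathbf 1\{i\ge\vartheta_g\},\qquad h=\Big\lfloor\frac T{n(K-1)}\Big\rfloor,\qquad\gamma=\frac1{4\sqrt h}.$$

Penalties are Bernoulli with mean $\frac12+\gamma|a-a^*(x)|$. These means lie in $[1/2,3/4]$ because $h\ge K^2$. They satisfy (1) because $a^*$ is nondecreasing and the absolute value is convex.

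For each $g$, present the $n$ queries of a binary search for $\vartheta_g$, repeating each query $h$ times. Fill any leftover rounds with a fixed context. The whole sequence is determined by the thresholds.

When a query first appears, its optimal action is conditionally uniform on $\{g,g+1\}$. The two possibilities change each action's mean by $\gamma$. Over the $h$ repetitions, the KL divergence is at most $16h\gamma^2/3=1/3$, so the total variation distance is at most $1/2$. Each repetition is therefore played suboptimally with probability at least $1/4$. Averaged over the thresholds, the expected regret is at least

$$\frac{n(K-1)h\gamma}4=\frac{n(K-1)\sqrt h}{16}\ge\frac{\sqrt{nKT}}{32}.$$

Some fixed choice of thresholds has at least this expected regret. □

## Appendix C: The Lower Bound in Theorem 1 and Proof of Corollary 1

**Proof of the lower bound in Theorem 1.** We adapt the argument of Auer et al. (2002) so that it also covers packaging penalties. Use one context and let $\gamma=\sqrt{K/T}/16$. Take $\kappa=0$; if $K^3\le4T$, we may instead take $\kappa=\gamma$.

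The penalty is $\kappa a+Y/2$. In instance $0$, the failure probability is $\frac34-2\kappa a$, so all actions have the same mean. In instance $i\in[K]$, the failure probability of action $i$ is lowered by $2\gamma$. All these probabilities lie in $[1/4,3/4]$.

Let $N_i$ count the plays of action $i$. The chain rule gives $D_{\rm KL}(\mathbb P_0\|\mathbb P_i)\le22\gamma^2\mathbb E_0[N_i]$. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_{i=1}^K\mathbb E_i[N_i]\le\frac TK+T\gamma\sqrt{\frac{11T}K}\le\frac{3T}4.$$

Some instance therefore has expected regret at least $\gamma T/4=\sqrt{KT}/64$. □

**Proof of Corollary 1.** (a) With $\kappa=\gamma$, the failure probabilities above are nonincreasing in the action. Apply that construction to $K'=\min\{K,\lfloor(4T)^{1/3}\rfloor\}\ge2$ actions, and make the remaining actions copies of action $K'$. This gives the lower bound.

For the upper bound, divide $[0,1]$ into $k=\lceil T^{1/3}\rceil$ equal intervals. Among actions whose costs fall in the same interval, keep only the strongest. This raises the optimal expected penalty by at most $1/k$ and preserves (1). Theorem 1 gives regret at most $c_1\sqrt{kT}+T/k=O(T^{2/3})$. It also gives $c_1\sqrt{KT}$ on the full menu, and we use whichever bound is smaller.

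(b) Apply Theorem 1 to the actions $1/k,2/k,\dots,1$. The same calculation applies. □

## Appendix D: Proof of Lemma 1

**Proof of Lemma 1.** Cuts are $M_j$ segments apart, so a new block meets at most $M_j$ segments. It therefore enters epoch $j-1$ with at most $3M_j$ cells. The initial block has one cell, and every cell has 300 pieces. This proves the first claim.

The definition of the segments gives

$$l_{i_1}\le u_{i_1}<l_{i_2}\le u_{i_2}<\dots<l_{i_z}\le u_{i_z}.$$

Without the padding $p$, a block between cuts $r<r'$ would have the actions $\{l_{i_{r+1}},\dots,u_{i_{r'}}\}$, with an endpoint of $A$ in place of any missing cut. By the display, these intervals are nonempty and pairwise disjoint, and they contain the sets named in the lemma.

There are at most $B_j$ cuts, and padding adds at most $2k/B_j^2$ actions per cut. The total number of actions thus grows by a factor of at most $1+2/B_j$ in epoch $j$. Finally, $\prod_{j\ge1}(1+2/B_j)<2$. □

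## Appendix E: Proof of Lemma 2

**Proof of Lemma 2.** Condition on the history before epoch $j$ and on the values of the stored points. A piece $P$ of a cell $C$ finishes after an expected number of rounds equal to

$$\frac{299}{\mu(C)}+\frac{2(j+1)km_j}{\mu(P)}\le\frac{3(j+1)km_j}{\mu(P)}.$$

Markov's inequality gives $\mu(P)\,\mathbb P(P\text{ is unfinished})\le3(j+1)km_j/n_j$. This also covers cells with fewer than 299 arrivals, since all their pieces are unfinished. By Lemma 1, the expected unfinished mass is at most

$$\frac{6(j+1)KB_jm_j}{n_j}=\frac{6(j+1)}{B_j^2}\le\frac1{M_j}.$$

A finished piece is released only if there is a cut at its segment or at the preceding one. Over the random offset, this has probability at most $2/M_j$. □

## Appendix F: Proof of Lemma 3

**Proof of Lemma 3.** Let $a$ attain $H_A(C)$, and put $h(x)=\Delta_A(x,a)$. Then $0\le h\le H_A(C)$ on $C$. Let $a^*(x)$ be the smallest minimizer of $\ell(x,\cdot)$ on $A$. It is nondecreasing, because by (1) an action that strictly beats a weaker one continues to do so at larger contexts.

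If $x\le y$ and $a^*(x)\ge a$, then (1) gives $\ell(y,a^*(x))-\ell(y,a)\le-h(x)$. Hence

$$0\le\Delta_A(y,a^*(x))\le h(y)-h(x).\tag{5}$$

In particular, $h$ is nondecreasing on $\{a^*\ge a\}$.

Let $P$ be a piece inside this set, and let $b=\min_{x\in P}a^*(x)$. For every $y\in P$ there is an $x\in P$ with $x\le y$ and $a^*(x)=b$. By (5), using action $b$ shows that $H_A(P)\le\sup_Ph-\inf_Ph$. Since the pieces are ordered and $h$ is monotone, these bounds sum to at most $H_A(C)$.

On $\{a^*<a\}$, inequality (5) holds for $y\le x$. The same argument, with $b=\max_{x\in P}a^*(x)$, bounds the pieces inside that set by another $H_A(C)$. At most one piece meets both sets, and it contributes at most $H_A(C)$. □

## Appendix G: Proof of Lemma 4

**Proof of Lemma 4.** Drop the subscript $j$ from the parameters, and condition also on the stored points.

For a run on a piece $P$, let $f(a)$ be $\ell(P,a)$ plus that run's tilt, which is $\tau(\beta-a)/k$ or $\tau(a-\alpha)/k$. If the run outputs $b$, call $e=f(b)-\min_Af$ its *error*. The run faces an i.i.d. bandit with penalties in $[0,1]$ and means $f/2$, so Fact 1 gives

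$$\mathbb E[e]\le\frac{10\sqrt{k\cdot km}}{km}=\frac{10}{\sqrt m}\le\frac\tau{B^3}.\tag{6}$$

Errors of different runs are independent. We consider only the first $2(j+1)$ runs on each piece.

Let $Z$ be the sum of their errors over all pieces of the block. Then $\mathbb E[Z]\le2(j+1)B\cdot\tau/B^3\le\tau$.

For each piece and each of the two directions, let $e_{\min}$ be the smallest of the $j+1$ errors. Let $\sigma$ be the sum of $(e_{\min}-\tau/B^2)^+$ over all pieces and both directions. Independence, (6) and Markov's inequality give

$$\mathbb E[\sigma]\le2B\int_{\tau/B^2}^\infty\Big(\frac\tau{B^3y}\Big)^{j+1}dy=\frac{2\tau}{jB^{j+2}}\le2^{-j}\varepsilon.$$

(a) If $a\in A'$, take $a'=a$. Suppose $a$ lies above $A'$. Then a cut $r'$ bounds the new block on the right. The piece $P=P_{i_{r'}}$ lies above all contexts of that block, and $a>u_{i_{r'}}+p$.

Let $a'$ be the output of the upward run on $P$ with the smallest error. By Lemma 1, $a'\in A'$. Also $a-a'\ge p+1>k/B^2$. For every context $x$ of the new block, (1) gives

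$$\ell(x,a')-\ell(x,a)\le\ell(P,a')-\ell(P,a)\le e_{\min}-\frac{\tau(a-a')}k\le\sigma.$$

If $a$ lies below $A'$, use the best downward run on the piece $P_{i_{r+1}}$ of the left cut. The same calculation applies with $a'-a$ in place of $a-a'$.

(b) Let $P$ and $P'$ be the first and last pieces of the segment, so that $P<C'<P'$. Let $u$ be the high action of $P$ and $l$ the low action of $P'$. By the definition of a segment, $l\le u$.

Let $e$ and $e'$ be the errors of runs that output $u$ on $P$ and $l$ on $P'$. Since tilts lie in $[0,\tau]$, every $a\in A$ satisfies

$$\ell(P,u)-\ell(P,a)\le\tau+e,\qquad\ell(P',l)-\ell(P',a)\le\tau+e'.$$

Fix $x\in C'$. If $a\le u$, then (1) gives $\ell(x,u)-\ell(x,a)\le\ell(P,u)-\ell(P,a)\le\tau+e$. If $a>u$, two applications of (1) give

$$\begin{aligned}\ell(x,u)-\ell(x,a)&\le[\ell(P',u)-\ell(P',l)]+[\ell(P',l)-\ell(P',a)]\\&\le[\ell(P,u)-\ell(P,l)]+\tau+e'\le2\tau+e+e'.\end{aligned}$$

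The two runs are distinct, so $e+e'\le Z$. Hence $\Delta_A(x,u)\le2\tau+Z$ throughout $C'$. □

## Appendix H: Proof of Lemma 5

**Proof of Lemma 5.** Initially $\Phi_J\le1\le16\tau_J$. Now condition on the history before epoch $j$.

The relative masses of the pieces of a cell $C$ are distributed as the spacings of 299 uniform points in $[0,1]$. Their squares have expected sum $2/301$, so their maximum has expectation at most $\sqrt{2/301}<1/12$. By Lemma 3,

$$\mathbb E\sum_{P\subset C}\mu(P)H_A(P)\le\tfrac14\mu(C)H_A(C).$$

Since $A'\subseteq A$, Lemma 4(a) gives $H_{A'}(C')\le H_A(C')+\sigma$ for every new cell $C'$. Each new cell is either a single piece, which is covered by the display, or a merged cell, which is covered by Lemma 4(b). The blocks have total mass at most one, so

$$\mathbb E[\Phi_{j-1}]\le\tfrac14\mathbb E[\Phi_j]+3\tau_j+2^{-j}\varepsilon\le\tfrac14\mathbb E[\Phi_j]+4\tau_j.$$

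If $\mathbb E[\Phi_j]\le16\tau_j$, the right side is at most $8\tau_j=16\tau_{j-1}$. □

## Appendix I: Proof of Lemma 6

**Proof of Lemma 6.** Drop the subscript $j$ from the parameters. By Lemma 1 there are at most $2K$ blocks, so at most $2KB\le n\tau$ rounds are spent storing points. Each costs at most one.

Fix a piece $P$ of a cell $C$. Condition on the earlier history, the stored points, and the number $N_P$ of rounds served by runs on $P$ during the epoch. A run chooses its action without using the position of the current context inside $P$. Moreover,

$$\min_{a\in A}\ell(P,a)-\mathbb E\Big[\min_{a\in A}\ell(x,a)\,\Big|\,x\in P\Big]\le H_A(C).$$

The expected value of $\Delta_A(x_t,a_t)$ is therefore at most $H_A(C)+\tau+\mathbb E[f(a_t)-\min_Af]$, with $f$ as in Appendix G.

By Fact 1 and (6), the last term sums to at most $km\tau$ over any run, whether complete or not. There are at most $N_P/(km)+1$ runs. The piece thus contributes at most

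$$N_P\big(H_A(C)+2\tau\big)+km\tau.$$

Given the earlier history, the pieces of $C$ receive at most $n\mu(C)$ arrivals in expectation. By Lemma 1, the terms $km\tau$ sum to at most $2KBm\tau\le n\tau$. Including the rounds spent storing points, the expected total is at most $n(\mathbb E[\Phi_j]+4\tau)$. By Lemma 5, this is at most $20n\tau$. □
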